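# On the Dimension and Data Complexity of Koopman Representations of Nonlinear Delay Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant per state component, the largest possible dimension of a delay differential equation (DDE) with given delay and derivative bound, and the exponent that governs learning its Koopman operator. Suppose that $\dot x=f(x_t)$ in $\mathbb R^n$ has maximal delay $\tau$ and a compact forward invariant set on which $f$ is $C^1$, with $\|Df\|\le L$ in the maximum norm. We prove that its attractor has box dimension at most $n(L\tau+1)$. Suppose also that the set is convex and $Df$ is Lipschitz. From noise-free samples of one trajectory, taken at a fixed interval $\delta\le\tau/(1+4L\tau)$, we build a linear surrogate of dimension at most $\varepsilon^{-n(L\tau+1)/2-o(1)}$. It predicts the next sample to accuracy $\varepsilon$ at all but that many steps. No ergodicity, rank condition or spectral gap is assumed. Conversely, there is an absolute constant $c_*$ such that, for $L\tau>c_*$, none of these bounds holds in general with $L\tau+1$ replaced by a number below $L\tau-c_*$.

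## I. Introduction

The state of a DDE is a function on an interval [2], whereas a model learned from data has finitely many coordinates. A data-driven Koopman theory for delay systems must therefore say how many coordinates and how many data a given accuracy requires.

For finite-dimensional systems, deterministic error bounds are known for kernel extended dynamic mode decomposition (kEDMD) [3] and for kernel interpolation in delay coordinates [4]. Single-trajectory guarantees are known under geometric ergodicity [5]. Rajkumar, Barman, Singh and Goswami [1] brought deterministic bounds to nonlinear DDEs. They sample the history on a grid, apply kEDMD with local affine regression, and bound the error in terms of the grid spacing, a fill distance and a regression radius. Their centers, however, must fill the sampled image of a whole ball of Lipschitz histories. Making the spacing and the fill distance of order $\varepsilon$ takes exponentially many centers in $1/\varepsilon$ [6]. Other reductions of DDEs rely on generic embeddings [7] or on spectral submanifolds [8].

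One expects a much lower cost, because attractors of DDEs have finite dimension [9], [10]. Farmer [11] observed numerically that this dimension grows linearly with the delay. For general functionals, the estimates of Hu and Caraballo [12] involve constants of an exponential dichotomy. The closest work is that of Anikushin [13], who treats discrete delays by a trace formula in adapted Hilbert metrics. His bounds are effective, and have the correct order in $\tau$ for examples such as the Mackey–Glass equation. To our knowledge, neither the optimal constant for general functionals nor the resulting cost of learning was known.

This paper addresses both questions in the setting of [1]. The contributions are as follows.

(i) *Dimension.* On a compact forward invariant set, a $C^1$ functional with $\|Df_i\|\le L_i$ has an attractor of dimension at most $d=n+\tau\sum_iL_i$. The delays may be discrete or distributed (Theorem 1).

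(ii) *Learning at a fixed sampling rate.* Under the smoothness and invariance assumptions of [1], noise-free samples of any trajectory yield a Koopman surrogate of dimension at most $\varepsilon^{-d/2-o(1)}$. It is accurate to order $\varepsilon$ at all but that many steps. The sampling interval must be below an explicit threshold but does not shrink with $\varepsilon$. Instead, the surrogate uses the last $O(\log(1/\varepsilon))$ samples (Theorem 2).

(iii) *Optimality.* Over the class of general functionals with $L_i=L$, the number $d$ is sharp up to an absolute constant times $n$. This holds for the attractor, for the lifting dimension and for the number of prediction errors (Theorem 3). For large $L\tau$, the sampling threshold is sharp up to an absolute factor (Proposition 1).

**Notations.** $|\cdot|$ is the maximum norm on $\mathbb R^N$ and $|\cdot|_1$ is the $\ell^1$ norm. The space $\mathscr C=C([-\tau,0],\mathbb R^n)$ has the norm $\|\eta\|=\max_\theta|\eta(\theta)|$. Operator norms are the induced ones. Components are written $x_i(t)$ and histories $x_t$. The upper box dimension is $\dim_B$, and $[a:b]=[a,b]\cap\mathbb Z$. The constant $C$ may change from line to line.

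## II. Preliminaries

### A. Delay Differential Equations

Consider
$$\dot x(t)=f(x_t),\qquad x_t(\theta)=x(t+\theta),\quad \theta\in[-\tau,0],\tag{1}$$
with semiflow $\Phi^t$.

**Assumption 1.** The set $W\subset\mathscr C$ is compact and forward invariant, $f$ is $C^1$ near $W$, and $\|Df_i(\eta)\|\le L_i$ for $\eta\in W$ and $i\in[1:n]$.

**Assumption 2.** The set $W$ is convex, and $Df$ is $B$-Lipschitz on $W$.

The hypotheses of [1] imply both assumptions. A typical domain is the set $W_{\gamma,\gamma'}$ of $\gamma'$-Lipschitz histories bounded by $\gamma$. We write $\mathfrak F$ for the class of all $f$ that satisfy both assumptions with given $W$, $L_i$ and $B$. Put
$$L=\max_iL_i,\qquad d=n+\tau\sum_{i=1}^nL_i,\qquad \mathcal A=\bigcap_{t\ge0}\Phi^t(W).$$

### B. Finite-Dimensional Realization

A *probe* $\xi=(i,t)$ is the functional $\xi(u)=u_i(t)$. We measure volumes by determinants of probes. Let $T\ge\tau$, and let $E$ be a linear space of continuous functions $u:[-\tau,T]\to\mathbb R^n$ that are $C^1$ on $[0,T]$ and satisfy
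$$|\dot u_i(t)|\le L_i\|u_t\|,\qquad t\in[0,T],\ i\in[1:n].\tag{2}$$
The solutions of a variational equation of (1) along an orbit in $W$ form such a space.

**Lemma 1.** *Let $u^1,\dots,u^j\in E$ have initial histories of norm at most $1$. Let $\xi_1,\dots,\xi_j$ be probes at times in $[T-\tau,T]$. Then*
$$\big|\det[\xi_k(u^l)]_{k,l}\big|\le C_j\,e^{(d-j)T/\tau},$$
*where $C_j$ depends only on $j,n,\tau,L$.*

*Proof.* See Appendix.

This is the main estimate. Nearby probes of one component give nearly equal rows. Component $i$ can therefore supply a new row only about once in time $1/L_i$, while each row leaves the history after time $\tau$. The proof expresses this balance by a weight on configurations of probes. Exterior powers of delay equations were studied earlier in [16] and [13], by positivity and by Hilbert space methods.

**Lemma 2.** *Let $0<\sigma<1/\tau$. There are $C$ and $T_0$, depending only on $n,\tau,L_i,\sigma$, such that for $T\ge T_0$ the set $\{u_T:u\in E,\ \|u_0\|\le1\}$ splits into at most $Ce^{dT/\tau}$ parts of diameter at most $Ce^{-\sigma T}$.*

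*Proof.* See Appendix.

**Theorem 1.** *Suppose Assumption 1 holds, and let $0<\sigma<1/\tau$ and $h>d/\tau$. There is $C$ such that, for every $T\ge0$, the set $W$ splits into at most $Ce^{hT}$ cells, and any $\phi,\tilde\phi$ in one cell satisfy*
$$\|\Phi^t\phi-\Phi^t\tilde\phi\|\le e^{-\sigma t},\qquad 0\le t\le T.\tag{3}$$
*In particular,*
$$\dim_B\mathcal A\le n+\tau\sum_{i=1}^nL_i.$$
*Under Assumption 2, one constant $C$ serves for all $f\in\mathfrak F$.*

*Proof.* See Appendix.

The passage from volumes to coverings follows the scheme of Douady and Oesterlé [14]. Counting orbits at exponentially shrinking resolution is due to Thieullen [15].

### C. Problem Setting

Fix a sampling interval with
$$0<\delta\le\frac{\tau}{1+4L\tau}.\tag{4}$$
The functional $f\in\mathfrak F$ is unknown. A *predictor* receives $x(0),x(\delta),\dots,x(k\delta)$ and guesses $x((k+1)\delta)$. Define
$$\mathcal N(\varepsilon)=\inf_{\text{predictors}}\ \sup_{f\in\mathfrak F,\ x_0\in W}\ \#\{k\ge0:\text{the guess is wrong by more than }\varepsilon\}.$$
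Errors are counted over the whole infinite trajectory.

Under (4), the samples act as determining nodes in the sense of [17], with time in place of space.

**Lemma 3.** *Assume (4). Let $T=H\delta$ with $H\in\mathbb N$, and let $0\le\alpha\le2/\tau$. Let $u$ be continuous on $[-\tau,T]$ and $C^1$ on $[0,T]$, with*
$$\|u_0\|\le a,\qquad |u(j\delta)|\le ae^{-\alpha j\delta},\qquad |\dot u(t)|\le L\|u_t\|+ae^{-\alpha t}$$
*for $j\in[0:H]$ and $t\in[0,T]$. Then $\|u_t\|\le Cae^{-\alpha t}$ on $[0,T]$, where $C$ depends only on $\delta$.*

*Proof.* Let $U=\max_{[-\tau,T]}e^{\alpha t}|u(t)|$ and $y=\delta/\tau$. Integrating from the nearest sampling instant gives
$$U\le e^{y}\Big(a+\frac\delta2\,(Le^2U+a)\Big).$$
By (4), $L\delta\le(1-y)/4$. The coefficient of $U$ on the right is thus at most $e^2(1-y)e^y/8\le e^2/8<1$. ∎

For $k\ge H$, the *record* at step $k$ is
$$z_k=\big(x((k-H)\delta),\dots,x(k\delta)\big)\in\mathbb R^{n(H+1)}.$$
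Index its entries by $j\in[0:H]$, oldest first, and put $\|z\|_\alpha=\max_je^{\alpha j\delta}|z(j)|$.

## III. Koopman Formalism and Data Complexity

### A. Koopman Operator

The Koopman operator is $\mathcal K\psi=\psi\circ\Phi^\delta$. An *observable* is a real function $\psi$, of class $C^1$ near $W$, with
$$[\psi]:=\sup_W\|D\psi\|+\operatorname{Lip}_W(D\psi)<\infty.$$

### B. Data-Driven Surrogate

Fix $\sigma\in(0,1/\tau)$, $\Lambda\ge1$ and a depth $H$. Set
$$T=H\delta,\qquad \varepsilon=e^{-2\sigma T}.$$
Given stored records $\mathbb X=\{z^1,\dots,z^p\}$, a vector $\Psi\in\mathbb R^p$ is a *lift* of a record $z$ if
$$\sum_\ell\Psi_\ell=1,\qquad |\Psi|_1\le\Lambda,\qquad \Big\|z-\sum_\ell\Psi_\ell z^\ell\Big\|_{2\sigma}\le\Lambda,\tag{5}$$
and $\Psi_\ell=0$ whenever $\|z-z^\ell\|_\sigma>1$. Finding a lift is a linear feasibility problem.

Start with $\mathbb X$ empty and process the records in order.

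1. If $z_k$ has a lift, choose one and call it $\Psi(z_k)$.
2. Otherwise, call the step a *miss*. Append $z_k$ to $\mathbb X$, let $\Psi(z_k)$ be the new unit vector, and pad the earlier lifts with a zero.

Let $k_1,\dots,k_p$ be the misses so far. At a step that is not a miss, the successors of all stored records have been lifted, so we can form
$$\mathbf A=[\Psi(z_{k_1+1})\ \cdots\ \Psi(z_{k_p+1})]\in\mathbb R^{p\times p}.$$
The surrogate is $\Psi^+=\mathbf A\Psi$. For an observable $\psi$, let $\psi_{\mathbb X}$ be the row vector $(\psi(x_{k_\ell\delta}))_\ell$. For $\psi(\eta)=\eta_i(0)$, this vector is part of the data.

Local affine prediction in delay coordinates appears in [18], and storing only poorly represented points appears in [19]. The two weights in the definition of a lift are chosen to match (3) and Lemma 3.

**Lemma 4.** *Suppose Assumptions 1 and 2 and (4) hold. Let $x$ and $x^\ell$ be solutions in $W$ whose records on $[0,T]$ are $z$ and $z^\ell$. If $\Psi$ is a lift of $z$, then for every observable $\psi$ and $s\ge0$,*
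$$\Big|\psi(x_{T+s})-\sum_\ell\Psi_\ell\,\psi(x^\ell_{T+s})\Big|\le Ce^{Cs}[\psi]\,\varepsilon,$$
*where $C$ is independent of $f\in\mathfrak F$, $H$ and $p$.*

*Proof.* For $\Psi_\ell\ne0$, put $u^\ell=x^\ell-x$. Convexity of $W$ gives $|\dot u^\ell|\le L\|u^\ell_t\|$. Lemma 3 with $\alpha=\sigma$ then gives $\|u_t^\ell\|\le Ce^{-\sigma t}$ on $[0,T]$. By Taylor's formula, $v=\sum_\ell\Psi_\ell u^\ell$ satisfies
$$|\dot v(t)-Df(x_t)v_t|\le\tfrac12B\Lambda\max_\ell\|u^\ell_t\|^2.$$
By (5) and Lemma 3 with $\alpha=2\sigma$, we get $\|v_T\|\le C\varepsilon$. Gronwall's inequality now gives $\|u^\ell_{T+s}\|^2+\|v_{T+s}\|\le Ce^{Cs}\varepsilon$. Expanding $\psi$ at $x_{T+s}$ finishes the proof. ∎

The next lemma replaces the rank assumption of [1].

**Lemma 5.** *For every $\eta>0$ there are $\Lambda_0$ and $C$ with the following property. Let $v_1,\dots,v_q\in\mathbb R^N$ satisfy $|v_i|\le e^N$. Suppose that no $v_i$ can be written as $\sum_{l<i}c_lv_l+v'$ with $|c|_1+|v'|\le\Lambda_0$. Then $q\le Ce^{\eta N}$.*

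*Proof.* See Appendix.

**Theorem 2.** *Suppose Assumptions 1 and 2 and (4) hold, and let $d'>d$. There are $\sigma$, $\Lambda$ and $C$, independent of $f\in\mathfrak F$, such that the following holds for every depth $H$ and every trajectory in $W$.*

*(i) The total number of misses, and hence the dimension of $\mathbf A$, is at most $C\varepsilon^{-d'/2}$.*

*(ii) At every step $k\ge H$ that is not a miss, every observable $\psi$ satisfies*
$$\big|(\mathcal K^j\psi)(x_{k\delta})-\psi_{\mathbb X}\mathbf A^j\Psi(z_k)\big|\le C^{j+1}[\psi]\,\varepsilon,\qquad j\ge0.\tag{6}$$

*Proof.* See Appendix.

**Remark 1.** The proof also covers several trajectories processed in turn, each stopped at a step that is not a miss. Continue to supply trajectories for as long as some record has no lift. By (i), this terminates. The resulting surrogate has the same size bound and satisfies (6) for all records, hence on all of $\Phi^T(W)\supset\mathcal A$.

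### C. Optimality

**Theorem 3.** *There is an absolute constant $c_*$ with the following property. Let $n\ge1$ and $L\tau>c_*$, assume (4), and put $d_-=n(L\tau-c_*)$. Then there are $\gamma,\gamma',B,c>0$, depending on $n,L,\tau,\delta$, such that the class $\mathfrak F$ with $W=W_{\gamma,\gamma'}$ and $L_i=L$ satisfies the following for all small $\varepsilon$.*

*(i) It contains a $C^\infty$ functional $f^0$ whose attractor contains a parallelepiped of dimension at least $d_-$.*

*(ii) Assign, in any way, a vector $\Psi\in\mathbb R^p$ to each solution of $\dot x=f^0(x_t)$ that stays in $W$ on $(-\infty,0]$. Suppose each observable $\psi$ has a row vector $\mathbf c_\psi$ with $|\psi(x_0)-\mathbf c_\psi\Psi|\le[\psi]\varepsilon$ for all these solutions. Then $p\ge c\,\varepsilon^{-d_-/2}$.*

*(iii) $\mathcal N(\varepsilon)\ge c\,\varepsilon^{-d_-/2}$. The same bound holds in expectation for randomized predictors that see the initial history and the subsequent solution in continuous time.*

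*Proof.* See Appendix.

**Corollary 1.** *For the classes in Theorem 3,*
$$\frac n2(L\tau-c_*)\le\liminf_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)}\le\frac n2(L\tau+1).$$
*Under (4), the upper bound holds for every class $\mathfrak F$.*

*Proof.* The lower bound is Theorem 3(iii). For the upper bound, apply (6) with $j=1$ to the coordinates of $x(t)$. Errors larger than $C^2\varepsilon$ occur only at misses and during the first $H=O(\log(1/\varepsilon))$ steps. ∎

A restriction such as (4) is necessary, even when $f$ is known.

**Proposition 1.** *Let $L\tau>c_*$ and $L\delta>c_*$. There are a smooth $f$ satisfying Assumptions 1 and 2 with $L_i=L$, and an $\varepsilon_0>0$, such that every predictor makes infinitely many errors larger than $\varepsilon_0$ on some trajectory.*

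*Proof.* See Appendix.

## IV. Examples

The Hill equation $\dot x=(1+x(t-1)^2)^{-1}-x$, studied in [1], leaves $W_{1,2}$ invariant and has $L=1+3\sqrt3/8<1.65$. The interval $\delta=1/8$ therefore serves for every accuracy, with a surrogate of dimension $O(\varepsilon^{-1.33})$.

The Mackey–Glass equation
$$\dot x(t)=-0.1\,x(t)+\frac{0.2\,x(t-\tau)}{1+x(t-\tau)^{10}}$$
leaves $W_{2,0.4}$ invariant and has $L=0.1+0.2\cdot\frac{81}{40}=0.505$. Hence $\dim_B\mathcal A\le1+0.505\,\tau$ for every delay. The single interval $\delta=0.4$ satisfies (4) for all $\tau\ge3$.

These bounds need not be attained by the two equations. The extremal functionals in Theorem 3 use many delays.

## V. Conclusion

Over the class of DDEs with delay $\tau$ and derivative bound $L$, the largest attractor dimension is $nL\tau+O(n)$. For sufficiently fine fixed sampling, half of this number is the worst-case exponent both for Koopman lifting and for learning from one trajectory. The results concern noise-free data, and the constants have not been optimized. Measurement noise, control inputs and the exact additive constant remain open.

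## VI. Appendix

### Proof of Lemma 1

*Step 1: a weight.* Fix $\vartheta\in(0,1)$ and put $\lambda_i=L_i/\vartheta+1/\tau$. For $y\in[0,\infty]$ define
$$a(y)=e^{1-\min(y,1)},\qquad b(y)=\min(y,1)\,a(y).$$
Then $b\le1\le a\le e$, and $b$ is nondecreasing. For $y\ne1$ we have $a'\ge-a$ and $b'=a-b$.

A *configuration* at time $s\in[\tau,T]$ is a finite set $X$ of probes with times in $[s-\tau,s]$. A probe at time $s$ is *current*, and the others are *past*. Let $I$ be the set of components that have a current probe. Let $h_i$ be the smallest lag $s-t$ of a past probe in component $i$, with $h_i=\infty$ if there is none. Put
$$\omega_s(X)=\prod_{(i,t)\text{ past}}e^{(s-t)/\tau-1}\ \prod_{i\in I}b(\lambda_ih_i)\ \prod_{i\notin I}a(\lambda_ih_i).$$
This weight has two properties.

(P1) Removing the current probe of component $i$ multiplies $\omega_s$ by $q_i:=a(\lambda_ih_i)/b(\lambda_ih_i)\ge1$.

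(P2) Adding a probe never increases $\omega_s$.

Property (P1) is immediate. For (P2), a new current probe replaces $a$ by $b$. A new past probe of lag $h$ contributes $e^{h/\tau-1}\le1$ and may lower $h_i$ to $h$. If $i\in I$, this cannot increase $b$. If $i\notin I$, the old factor $a\ge1$ is then replaced by
$$e^{h/\tau-1}a(\lambda_ih)=e^{h/\tau-\min(\lambda_ih,1)}\le1.$$

*Step 2: a weighted supremum.* For a configuration of $j$ probes, let $D(X)$ be its determinant against $u^1,\dots,u^j$, and put
$$w_s(X)=e^{(\sum_i\lambda_i-j/\tau)s}\,\omega_s(X).$$
Let $K$ be the supremum of $|D(X)|/w_s(X)$ over all $s$ and $X$. Let $K_0$ be the supremum with $s=\tau$.

Subtract from each current row the nearest past row of the same component, if there is one. The $u^l$ are Lipschitz on $[0,T]$, so $|D(X)|\le C\prod_{i\in I}\min(h_i/\tau,1)$. On the other hand, $\omega_s(X)\ge e^{-j}\prod_{i\in I}\min(h_i/\tau,1)$. Hence $K<\infty$. Since $\|u^l_t\|\le e^{Lt}$, the same argument bounds $K_0$ in terms of $j,n,\tau,L$, independently of $\vartheta$. We show that $K\le K_0$.

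*Step 3: moving a configuration back in time.* Fix $X$ at time $s>\tau$. For $r\le s$, let $X(r)$ be obtained by replacing each probe $(i,t)$ by $(i,\min(t,r))$. Let $r_0$ be the largest $r\in[\tau,s)$ at which two of these probes coincide. If there is no such collision, put $r_0=\tau$. On $(r_0,s]$ write $D(r)=D(X(r))$ and $w(r)=w_r(X(r))$.

The function $w$ is piecewise smooth, and its jumps are upward. Indeed, when $r$ increases through the time of a probe without a collision, that probe turns from current to past. Its factor $b\le1$ is replaced by $e^{-1}a(0)=1$. Away from finitely many points,
$$\frac{w'}{w}\ge\sum_i\lambda_i-\frac j\tau+\frac{j-|I|}\tau+\sum_{i\in I}\lambda_i(q_i-1)-\sum_{i\notin I}\lambda_i=\sum_{i\in I}\Big(\lambda_iq_i-\frac1\tau\Big)\ge\frac1\vartheta\sum_{i\in I}L_iq_i.\tag{7}$$

The function $D$ is continuous and piecewise $C^1$. Fix $r$ and $i\in I$. Cofactor expansion along the row $(i,r)$ gives a function $v\in E$ such that, for any probe $\xi$, the value $\xi(v)$ is the determinant with $(i,r)$ replaced by $\xi$. That determinant vanishes if $\xi$ repeats another row. By (P1) and (P2), it follows that $\|v_r\|\le Kq_iw(r)$. The contribution of this row to $D'(r)$ is $\dot v_i(r)$. Thus (2) and (7) give
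$$|D'|\le Kw\sum_{i\in I}L_iq_i\le\vartheta Kw'.$$

*Step 4: integration.* If there is a collision, then $D(r_0)=0$, and so $|D(s)|\le\vartheta Kw(s)$. Otherwise,
$$|D(s)|\le K_0w(\tau)+\vartheta K\big(w(s)-w(\tau)\big).$$
Hence $K\le\max(K_0,\vartheta K)$, which forces $K\le K_0$. Since $\omega_T\le e^n$, we obtain
$$|D(X)|\le e^nK_0\,e^{(\sum_i\lambda_i-j/\tau)T}$$
for configurations at time $T$. As $\vartheta\to1$, the sum $\sum_i\lambda_i$ tends to $d/\tau$. ∎

### Proof of Lemma 2

We use interpolation at probes of nearly maximal volume (compare [23]). Let $\mathcal S$ be the set in question and put $\rho=e^{-\sigma T}$. Let $V_j$ be the supremum of the absolute determinants in Lemma 1, with $V_0=1$. Then
$$V_j\rho^{-j}\le C_j\,e^{dT/\tau-j(1/\tau-\sigma)T}.$$
Fix $J$ with $J(1/\tau-\sigma)>d/\tau$. For large $T$ we have $V_J\rho^{-J}<1$. The maximum of $V_j\rho^{-j}$ over $[0:J]$ is therefore attained at some $j<J$, and $V_{j+1}\le\rho V_j$. If $j=0$, then $\mathcal S$ has diameter at most $2\rho$ and we are done.

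Otherwise, choose $\eta^1,\dots,\eta^j\in\mathcal S$ and $j$ probes whose matrix $M$ has $|\det M|\ge V_j/2$. For $\eta\in\mathcal S$, let $\Pi\eta=\sum_lc_l\eta^l$ agree with $\eta$ at these probes. By Cramer's rule, $|c_l|\le2$, and the cardinal functions of this interpolation have norm at most $2$. Bordering $M$ by $\eta$ and one more probe gives
$$\|\eta-\Pi\eta\|\le V_{j+1}/|\det M|\le2\rho.$$
Hence two elements whose probe vectors lie in one cube of side $\rho$ are within $(4+2J)\rho$ of each other.

All probe vectors lie in $M[-2,2]^j$. The grid cubes meeting this set lie in the zonotope $M[-2,2]^j+[-\rho,\rho]^j$. Its volume is the sum of the absolute determinants of all $j$-element subsets of its $2j$ edge generators. The $k\times k$ minors of $M$ are bounded by $V_k$, so this volume is at most
$$\binom{2j}{j}4^j\max_{k\le j}V_k\rho^{j-k}\le16^JV_j.$$
There are thus at most $16^JV_j\rho^{-j}\le Ce^{dT/\tau}$ cubes. ∎

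### Proof of Theorem 1

Apply Lemma 2 with a rate in $(\sigma,1/\tau)$. Choose $T_1$ so large that it yields at most $e^{hT_1}$ parts of diameter at most $\frac13e^{-\sigma T_1}$.

By compactness, $f$ is uniformly differentiable on $W$, and hence Lipschitz there. Gronwall's inequality gives $r_0>0$ with the following property. Let $\phi,\tilde\phi\in W$ with $\|\tilde\phi-\phi\|\le r\le r_0$. Let $u$ solve $\dot u=Df(\Phi^t\phi)u_t$ with $u_0=\tilde\phi-\phi$. Then
$$\|\Phi^{T_1}\tilde\phi-\Phi^{T_1}\phi-u_{T_1}\|\le\tfrac13e^{-\sigma T_1}r,\qquad \max_{t\le T_1}\|\Phi^t\tilde\phi-\Phi^t\phi\|\le e^{-\sigma T_1}\frac r{r_0}.$$
By the first inequality, every subset of $W$ of diameter at most $r$ splits into at most $e^{hT_1}$ parts whose images under $\Phi^{T_1}$ have diameter at most $e^{-\sigma T_1}r$.

Start with a finite partition of $W$ into sets of diameter at most $r_0$. Apply this splitting to the successive images $\lceil T/T_1\rceil$ times. This produces at most $Ce^{hT}$ cells, whose images at time $kT_1$ have diameter at most $r_0e^{-\sigma kT_1}$. The second inequality then gives (3).

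Since $\mathcal A\subset\Phi^T(W)$, we get $\dim_B\mathcal A\le h/\sigma$. Let $h\to d/\tau$ and $\sigma\to1/\tau$. Under Assumption 2, the Lipschitz constant of $f$ is at most $L$ and the Taylor remainder is controlled by $B$. So $r_0$ and $C$ are uniform over $\mathfrak F$. ∎

### Proof of Lemma 5

We combine Barvinok's tensor power device [20] with the determinant argument of online regression [21]. Choose an integer $k$ such that $\Lambda_0=e(k+1)$ satisfies $(2/k)\log\Lambda_0<\eta$. Put $r=\lceil N/k\rceil$.

Separation of convex sets gives vectors $y_i$ with
$$|y_i|_1\le1,\qquad |y_i\cdot v_l|\le1\ \ (l<i),\qquad y_i\cdot v_i>\Lambda_0.$$
The tensors $V_i=v_i^{\otimes r}$ and $Y_i=y_i^{\otimes r}$ lie in the Euclidean space of symmetric tensors of order $r$. Its dimension is at most $\binom{N+r}{r}\le\Lambda_0^r$. On this space put $\Sigma_i=\mathrm{Id}+\sum_{l<i}V_lV_l^\top$. Then $Y_i^\top\Sigma_iY_i\le i$, and the Cauchy–Schwarz inequality gives
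$$\Lambda_0^{2r}\le(Y_i\cdot V_i)^2\le i\,V_i^\top\Sigma_i^{-1}V_i.$$
Hence $\det\Sigma_{i+1}\ge2\det\Sigma_i$ as long as $i\le Q:=\lfloor\Lambda_0^{2r}\rfloor$. If $q\ge Q$, then
$$2^Q\le\det\Sigma_{Q+1}\le\big(1+Q(Ne^{2N})^r\big)^{\Lambda_0^r}.$$
This implies $Q\le C\Lambda_0^rN^2$, which is false for large $N$. So $q<\Lambda_0^{2r}\le Ce^{\eta N}$ for large $N$. For small $N$, pad the vectors with zeros. ∎

### Proof of Theorem 2

Choose $\sigma<1/\tau$, $h>d/\tau$ and $\eta>0$ with $h+\eta n/\delta\le\sigma d'$. Take $\Lambda_0$ from Lemma 5 and put $\Lambda=1+2\Lambda_0$.

(i) Assign each stored record $z_k$ to the cell of Theorem 1 that contains $x_{(k-H)\delta}$. Let $\zeta^0,\dots,\zeta^q$ be the stored records of one cell, in order of storage. By (3), $\|\zeta^i-\zeta^l\|_\sigma\le1$ for all $i,l$. Put $N=n(H+1)$ and define $v_i\in\mathbb R^N$ by
$$v_i(j)=e^{2\sigma j\delta}\big(\zeta^i(j)-\zeta^0(j)\big).$$
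Then $|v_i|\le e^{\sigma T}\le e^N$.

Suppose that $v_i=\sum_{1\le l<i}c_lv_l+v'$ with $|c|_1+|v'|\le\Lambda_0$. The weights $c_l$ on $\zeta^l$ and $1-\sum_lc_l$ on $\zeta^0$ would then form a lift of $\zeta^i$. This is impossible, because $\zeta^i$ was stored. Lemma 5 therefore applies. The total number of misses is at most
$$Ce^{hT}e^{\eta nT/\delta}\le Ce^{\sigma d'T}=C\varepsilon^{-d'/2}.$$

(ii) Put $\mathbf g_j=((\mathcal K^j\psi)(x_{k_\ell\delta}))_\ell$, so that $\mathbf g_0=\psi_{\mathbb X}$. Apply Lemma 4 with $s=j\delta$ to $z_k$ and to each $z_{k_\ell+1}$. This gives
$$|(\mathcal K^j\psi)(x_{k\delta})-\mathbf g_j\Psi(z_k)|+|\mathbf g_{j+1}-\mathbf g_j\mathbf A|\le C^{j+1}[\psi]\varepsilon.$$
The vector $\Psi(z_k)$ and the columns of $\mathbf A$ have $\ell^1$ norm at most $\Lambda$. Now (6) follows from
$$\mathbf g_j-\mathbf g_0\mathbf A^j=\sum_{i<j}(\mathbf g_{i+1}-\mathbf g_i\mathbf A)\mathbf A^{j-1-i}.\qquad∎$$

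### Proof of Theorem 3

We store numbers in consecutive time slots, as in delay-based reservoir computing [22]. Each slot has length slightly above $1/L$, and a train of pulses serves as a clock.

Rescaling time preserves $L\tau$ and $L\delta$. We may therefore assume that $L=L_*$, an absolute constant greater than $1$ fixed in Step 1. Put $c_*=32L_*$, so that $\tau>32$. Steps 1–3 work for any frame length $\Delta\le\tau-6$ and integer $m\ge1$ with
$$l:=\frac{\Delta-11}{m+1}>\frac1L.$$

*Step 1: the clock.* Fix a smooth even $\varphi\ge0$ supported in $[-1,1]$ with $\int\varphi=1$. The logistic map $\Theta(a)=1+4(a-1)(2-a)$ on $[1,2]$ has orbits of every minimal period. Let $(a_k)_{k\in\mathbb Z}$ be an orbit of minimal period $P$, where $P$ is chosen in Step 2. Put
$$\pi(t)=\sum_ka_k\varphi(t-k\Delta).$$
Call a continuous signal $x$ *clocked* if $x-\pi e_1$ is bounded by $1/32$ and vanishes within distance $5$ of $\Delta\mathbb Z$.

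For $\theta\in[3-\tau,-3]$, define linear functionals on $\mathscr C$ by
$$\nu^0_\theta(\phi)=\int_{-1}^1\phi_1(\theta+r)\,dr,\qquad \nu^1_\theta(\phi)=\int_{-3}^3\phi_1(\theta+r)\,dr,\qquad \nu^2_\theta(\phi)=\int_{-3}^3r\,\phi_1(\theta+r)\,dr.$$
Evaluate them at $x_t$ for a clocked $x$, and put $s=t+\theta-k\Delta$.

- If $|s|\le2$, then $(\nu^1_\theta,\nu^2_\theta)=(a_k,-a_ks)$.
- If $|s|\le1$, then $\nu^0_\theta\ge1/2$.
- If $|s|\ge2$ for every $k$, then $\nu^0_\theta\le1/16$.

Fix a smooth $\chi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Given a smooth $\Gamma(a,s)$ that vanishes for $|s|\ge1$, choose $\tilde\Gamma\in C_c^\infty(\mathbb R^2)$ with $\tilde\Gamma(a,-as)=\Gamma(a,s)$ on $[1,2]\times[-2,2]$. The functional $R=\chi(\nu^0_\theta)\,\tilde\Gamma(\nu^1_\theta,\nu^2_\theta)$ is smooth and bounded, with bounded derivatives. For clocked $x$,
$$R(x_t)=\sum_k\Gamma(a_k,t+\theta-k\Delta).\tag{8}$$
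We use (8) in two ways.

First, take $\theta=-\Delta$ and $\Gamma=\Theta(a)\varphi'(s)$. This gives a functional $R_0$ with $R_0(x_t)=\dot\pi(t)$. Its derivative has a bound independent of $\Delta,\tau,P,n$. Let $L_*$ be this bound plus $1$.

Second, every smooth $P\Delta$-periodic function $\omega(t)$ is a finite sum of expressions (8). By a partition of unity, we may assume that $\omega$ is supported in $t_0+(-1,1)+P\Delta\mathbb Z$. Choose $k_0$ with $\theta=k_0\Delta-t_0\in[-3-\Delta,-3]$. For $|s|<1$, let $\Gamma(a_k,s)$ equal $\omega(t_0+s)$ if $k\equiv k_0\pmod P$, and $0$ otherwise. This is possible because $a_0,\dots,a_{P-1}$ are distinct.

*Step 2: the stored dynamics.* Choose $l'<l$ and a smooth nondecreasing $\beta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[l',\infty)$, with $\max\beta'<L$. Put $N=nm$ and $q=5^N$. Take any $P\ge2$ so large that $\kappa=(4q)^{1/P}$ satisfies $\kappa\max\beta'<L$.

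On $\mathbb R^N=(\mathbb R^n)^m$, let $(Sw)_j=w_1+\dots+w_j$. This is a unipotent integer matrix. Let $G$ be smooth and $4$-periodic, with $|G'|\le1$ and $G(y)=y$ for $|y|\le1/2$. It acts on vectors entrywise. Define
$$U=(\kappa S)^P=4qS^P,\qquad \mathcal T(w)=G(Uw).$$

Given a two-sided orbit $(w^r)_{r\in\mathbb Z}$ of $\mathcal T$, put $Y^{rP+i}=(\kappa S)^iw^r$ for $i\in[1:P]$. These vectors are bounded uniformly over all orbits. With $Y^k_0=Y^k_{m+1}=0$, they satisfy
$$Y^{k+1}_j-Y^{k+1}_{j-1}=\kappa\,G_k(Y^k_j),\qquad j\in[1:m].\tag{9}$$
Here $G_k=G$ if $P$ divides $k$. Otherwise $G_k=G_*$, a smooth compactly supported $1$-Lipschitz function equal to the identity on the range of all entries.

Let $g:\mathbb R^N\to\mathbb R$ be smooth, with $g$, $Dg$ and $D^2g$ bounded by $1$. Let $\zeta$ be smooth, positive on $(0,1)$ and zero elsewhere, with $|\zeta'|<L/2$. Define a signal $y$ as follows.

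- For $j\in[1:m+1]$, slot $j$ of frame $k$ starts at $t_{k,j}=k\Delta+6+(j-1)l$ and has length $l$. On it, $y=Y^k_{j-1}+(Y^k_j-Y^k_{j-1})\,\beta(t-t_{k,j})$.
- Put $t_r=(rP+2)\Delta+5$. On $[t_r,t_r+1]$ the signal emits the *output* $y=g(w^r)\,\zeta(t-t_r)\,e_1$.
- Elsewhere $y=0$.

The signal equals $Y^k_j$ on a plateau of length $l-l'$ at the end of the corresponding slot. By (9), wherever $\dot y$ is nonzero it has one of the forms
$$\kappa\beta'\cdot G_{k-1}(Y^{k-1}_j),\qquad -\beta'\cdot G_*(Y^k_m),\qquad 2\zeta'\cdot\tfrac12g\big((\kappa S)^{-1}Y^{rP+1}\big)e_1.$$
Each is a coefficient of modulus less than $L$ times a bounded $1$-Lipschitz function of plateau values. For the last form, use $\|S^{-1}\|\le2$. The plateaus involved lie within the preceding $\Delta$ time units.

Split the coefficients by a periodic partition of unity with supports shorter than half a plateau. On each support, the required plateau values can be read at fixed lags. This gives a finite sum
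$$\dot y_i(t)=\sum_\alpha\omega_{i\alpha}(t)F_{i\alpha}(y_t),\qquad \sum_\alpha|\omega_{i\alpha}(t)|<L'<L.\tag{10}$$
The $\omega_{i\alpha}$ are smooth and $P\Delta$-periodic. Each $F_{i\alpha}$ is a smooth $1$-Lipschitz function of finitely many point values, and these points lie on plateaus whenever $\omega_{i\alpha}(t)\ne0$. The $F_{i\alpha}$ and their second derivatives are bounded uniformly in $g$. Equation (10) does not depend on the orbit.

*Step 3: an autonomous equation.* Step 1 provides functionals $R_{i\alpha}$ with $R_{i\alpha}(x_t)=\omega_{i\alpha}(t)$ for clocked $x$. Multiplying the vector $(R_{i\alpha})_\alpha$ by a smooth cutoff function of itself, we may also assume $\sum_\alpha|R_{i\alpha}|\le L'$ on all of $\mathscr C$.

Let $\chi_1:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/8,\infty)$. Let $\Xi$ be smooth and odd, with $0\le\Xi'\le1$. Require that $\Xi$ vanish on the range of clocked signals and that $\Xi'=1$ outside a bounded interval. For small $\mu>0$, put
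$$f^g_i(\phi)=\mathbf 1_{i=1}R_0(\phi)+\mu\,\chi_1\big(\nu^0_{-\Delta}(\phi)\big)\sum_\alpha R_{i\alpha}(\phi)F_{i\alpha}(\phi/\mu)-\mu\,\Xi(\phi_i(0)).$$
The first two terms have disjoint supports. Hence, for a small $\mu$ independent of $g$,
$$\|Df_i^g\|\le\max(L-1,L')+O(\mu)\le L.$$

For small $\mu$, the signal $x=\pi e_1+\mu y$ is clocked. Whenever some $\omega_{i\alpha}(t)\ne0$, the factor $\chi_1$ equals $1$, and $\pi$ vanishes at the points read by $F_{i\alpha}$. So $x$ solves $\dot x=f^g(x_t)$ on $\mathbb R$.

Fix such a $\mu$. The second derivative of $f^g$ is bounded by some $B$ independent of $g$. The first two terms of $f^g$ are bounded, so for large $\gamma$ we have $\phi_i(0)f^g_i(\phi)<0$ whenever $|\phi_i(0)|=\gamma$. Let $\gamma'$ bound all $|f^g|$ on the ball of radius $\gamma$. Then $W_{\gamma,\gamma'}$ is forward invariant and every $f^g$ belongs to $\mathfrak F$. The solutions just constructed lie on the corresponding attractors.

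*Step 4: parts (i) and (ii).* By (4), $\delta<1$. Choose $\Delta\in[\tau-7,\tau-6]\cap\delta\mathbb Z$ and $m=\lceil L(\tau-18)\rceil-2$. Then $l>1/L$ and $N-1\ge n(m-1)\ge d_-$.

Let $\mathcal I=[-1/2,1/2)^N$. Call $v\in\mathcal I$ a *predecessor* of $w\in\mathcal I$ if $Uv\in w+4\mathbb Z^N$. In that case $\mathcal T(v)=w$. Since $S$ preserves $\mathbb Z^N$, the condition reads $v\in U^{-1}w+q^{-1}\mathbb Z^N$. Every $w\in\mathcal I$ thus has exactly $q^N$ predecessors, and so lies on a two-sided orbit.

Take $g=0$. The history at time $2\Delta+5$ contains the slots of frame $1$ and no others. It is therefore an injective affine function of $w^0\in\mathcal I$. This proves (i).

For (ii), choose $p+1$ points of $\mathcal I$ at mutual distance at least $\rho=\frac12(p+1)^{-1/N}$, and a backward solution through each corresponding history. Their vectors satisfy a nontrivial relation $\sum_a\lambda_a\Psi^a=0$. The point $w^0$ can be read from the history by a fixed bounded linear map. Disjoint bumps of width comparable to $\rho$ thus give an observable with $[\psi]\le C$ that takes the value $\rho^2\operatorname{sign}\lambda_a$ at the $a$-th history. Summing the approximation errors with weights $\lambda_a$ gives $\rho^2|\lambda|_1\le C\varepsilon|\lambda|_1$. Hence $p+1\ge c\,\varepsilon^{-N/2}$.

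*Step 5: part (iii).* Fix a large integer $r$ and put $\rho=1/\|U^r\|$. The norms $\|U^s\|$ increase with $s$, and $\|U^r\|\le C(4q)^rr^m$.

For $s\le r$, a point of $\mathcal I$ has $q^{Ns}$ distinct $s$-fold predecessors. We claim that they are at least $3\rho$ apart. Suppose that two of them satisfy $|v-\tilde v|<3\rho$. By induction on $i\le s$,
$$\mathcal T^iv-\mathcal T^i\tilde v=U^i(v-\tilde v),$$
because the two sides are congruent modulo $4\mathbb Z^N$ and have norms less than $1$ and $3$. Taking $i=s$ gives $v=\tilde v$.

Start from any $w^0\in\mathcal I$, and choose $w^{-1},w^{-2},\dots$ successively as uniformly random predecessors. Condition on $w^{i-s+\min(s,r)}$ and all points of larger index. The claim gives
$$\Pr\big(|w^{i-s}-w^i|\le\rho\big)\le q^{-N\min(s,r)},\qquad i\le0,\ s\ge1.$$
Let $Q=\lfloor q^{Nr}/4\rfloor$. Call $i\in[1-Q:0]$ *fresh* if $|w^{i'}-w^i|>\rho$ for all $i'\in[-Q:i-1]$. An index fails to be fresh with probability at most $\sum_{s\ge1}5^{-s}+Qq^{-Nr}\le1/2$. We can therefore fix an orbit with at least $Q/2$ fresh indices.

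Let $g$ be a sum of bumps of radius $\rho/2$ centered at the fresh points, with central values $\pm c_1\rho^2$ and independent fair signs. The supports are disjoint. For a small $c_1$ independent of $r$, the function $g$ is admissible in Step 2.

Start the observation at time $t_{-Q}$. The initial history contains no output, since $P\Delta-1>\tau$. Every $t_i$ is a sampling instant, since $\Delta\in\delta\mathbb Z$. For fresh $i$, the solution up to time $t_i$ does not depend on the $i$-th sign, whereas
$$x_1(t_i+\delta)=\pm\mu c_1\zeta(\delta)\rho^2$$
carries that sign. If $\varepsilon<\mu c_1\zeta(\delta)\rho^2$, any predictor errs by more than $\varepsilon$ at this step with probability at least $1/2$. For some choice of signs, its expected number of errors is thus at least $Q/4$.

Take the largest $r$ for which this condition on $\varepsilon$ holds. Then $(4q)^rr^m\ge c\,\varepsilon^{-1/2}$. Since $q^N>(4q)^{N-1}$, it follows that $Q\ge c\,\varepsilon^{-(N-1)/2}\ge c\,\varepsilon^{-d_-/2}$, after decreasing $c$. ∎

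### Proof of Proposition 1

Normalize $L=L_*$, so that $\tau,\delta>32$. Choose an integer $k$ with $\Delta=\delta/k\in[13,26]$. Apply Steps 1–3 above with $m=1$ and with $P$ divisible by $k$. Sample at the times $t_0+\frac12+j\delta$, $j\ge0$. These include every $t_r+\frac12$ with $r\ge0$, where the sample is $\mu\zeta(\frac12)g(w^r)e_1$. All other samples vanish.

The first coordinate of $w$ evolves by $y\mapsto G(4qy)$. This map sends each of the two intervals $\pm\frac1q+[-\frac1{8q},\frac1{8q}]$ onto $[-\frac12,\frac12]$. Hence every itinerary through these intervals occurs. Let $g$ depend only on the first coordinate and take opposite nonzero constant values on the two intervals. The outputs can then have any sequence of signs. Choosing each sign opposite to that of the predictor's guess proves the claim. ∎
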